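# Polynomial Translations for Deterministic Conformant Planning Problems of Polynomial VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Palacios and Geffner proved that a conformant planning problem with deterministic actions, an initial situation in prime implicate form, and bounded width can be translated in polynomial time into an equivalent classical problem. We replace width by a Vapnik–Chervonenkis (VC) dimension, the *conformant dimension*. Our translation takes time polynomial in the size of the problem and in an integer $k$. It is sound for every deterministic problem and complete when the dimension is at most $k$, whatever the form of the initial situation. In the earlier setting, a problem with $n$ fluents and width $w$ has dimension at most $(n+1)^w$. The Sortnet benchmark, with its goal clauses compiled into literals, has polynomial dimension, although all its valid and solvable translations in the earlier scheme are exponential. The new classical plans may contain exponentially many auxiliary actions, and we show that no polynomial bound is possible unless NP = coNP. We also weaken the width hypothesis inside the earlier scheme, where this cost does not arise.

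## 1. Introduction

A conformant plan is a single action sequence that reaches the goal from every initial state considered possible. Deciding whether one exists is EXPSPACE-complete, even for deterministic actions (Haslum & Jonsson, 1999; Rintanen, 2004), while classical planning is in PSPACE (Bylander, 1994). A polynomial translation from the first problem into the second can therefore be sound and complete only on a restricted class.

Palacios and Geffner (2009), henceforth PG, identified such a class. Their translations track conditionals $KL/t$, which say that the literal $L$ holds now if the tag $t$ held initially. Their main theorem states that a translation $K_i$, polynomial for fixed $i$, is sound, and is complete for problems of width at most $i$ whose initial situation is in prime implicate form. Later guarantees for sample-based and factored methods are also exponential in a width (Albore, Ramírez, & Geffner, 2011; Bonet & Geffner, 2012; Grastien & Scala, 2018).

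These guarantees count the initial contexts that may have to be told apart. In this work we count only the contexts on which action sequences can behave *independently*. This number is a VC dimension. When it is at most $k$, all the conditionals that matter at a given moment can be reconstructed from polynomially many of them, chosen afresh after each action. This gives a complete translation that is polynomial in $k$ and needs no prime implicate form. It applies to all the problems in PG's theorem, and to families for which every choice of tags is exponential. For problems built from a precondition-free domain by adding queries on the conditionals, polynomial dimension is also necessary.

The results are theoretical and concern deterministic actions only. In the main translation, PG's merge actions are replaced by auxiliary actions that may occur exponentially often in a classical plan. What is polynomial is the translation, and not the length of its plans.

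Section 2 fixes the notation and quotes the results we use. Section 3 improves the width theorem within PG's own scheme. Section 4 introduces a more general scheme, and Section 5 contains the main theorem, examples, and lower bounds. Section 6 gives a further condition under which one shortest plan is preserved. Related work and a summary follow, and the proofs are in the Appendix.

## 2. The Conformant Problem $P$ and its Translations

### 2.1 Syntax and Semantics

A problem $P=\langle F,I,O,G\rangle$ has a set $F$ of $n\ge1$ fluents, a satisfiable set $I$ of clauses, actions $O$, and goal literals $G$. Each action $a$ has a set $Pre(a)$ of precondition literals and rules $a:C\to L$, where $C$ is a set of literals and $L$ is a literal. The size of $P$ is $|P|$. We call precondition and goal literals *targets*.

A state is a truth assignment, viewed as a set of literals, and $S_0$ is the set of states that satisfy $I$. An action $a$ is applicable in $s$ if $Pre(a)\subseteq s$ and no two of its rules with complementary heads have their bodies in $s$. The successor $a(s)$ then contains $L$ iff

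- (A) some rule $a:C\to L$ has $C\subseteq s$, or
- (B) $L\in s$, and every rule $a:C\to\neg L$ has a literal $l\in C$ with $\neg l\in s$.

We write $\pi(s)$ for the result of an applicable sequence $\pi$, and call this state *reachable* if $s\in S_0$. Like PG, we assume that problems are consistent. Apart from the results quoted below, we use only one consequence of this: in a reachable state, an action is applicable whenever its preconditions hold.

The classical problem $P/s$ is $P$ with the single initial state $s$. A sequence is a *conformant plan* if it solves $P/s$ for all $s\in S_0$. A set $S'\subseteq S_0$ is a *basis* if every sequence that solves $P/s$ for all $s\in S'$ is a conformant plan.

**Definition 1** (Translation). A translation of $P$ is a classical problem whose actions are actions named as in $O$ and further *auxiliary* actions. It *captures* the sequences obtained from its plans by deleting the auxiliary actions. It is *sound* if it captures only conformant plans for $P$, and *complete* if it captures all of them.

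These are PG's Definitions 5 and 6, with auxiliary actions in place of merge actions.

### 2.2 Tags, Merges, and Width

The scheme $K_{T,M}(P)$ is determined by a set $T$ of *tags*, which are sets of literals, and a set $M$ of *merges*, which are sets of tags. The empty tag is always in $T$. Let $t^*=\{L\mid I,t\models L\}$. The translation is built as follows.

- For each literal $L$ and tag $t$ there is a fluent $KL/t$, initially true iff $L\in t^*$.
- A rule $a:C\to L$ yields, for each tag, a support rule $KC/t\to KL/t$ and a cancellation rule $\neg K\neg C/t\to\neg K\neg L/t$. The bodies are read literal by literal.
- A target $L$ becomes $KL=KL/\emptyset$.
- A merge $m$ for $L$ yields an auxiliary action with effect $\bigwedge_{t\in m}KL/t\to KL$.

A merge is *valid* if its tags are consistent with $I$ and $I$ entails their disjunction. The translation is valid if all its merges are valid and all its tags are consistent with $I$.

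The set $R(L)$ of literals *relevant* to $L$ is the least set that contains $L$ and, for each $L'\in R(L)$, contains the literals of $C$ for every rule $C\to L'$ and their complements for every rule $C\to\neg L'$. Consider the non-unit clauses of $I$ and the tautologies $p\vee\neg p$ for initially unknown $p$. Those whose literals all lie in $R(L)$ form the set $C_I(L)$.

We say that a set of literals $t$ *settles* $L$ if $t^*$ meets every clause of $C_I(L)$. This property passes to supersets, and holds if $t$ is inconsistent with $I$. A valid merge *covers* $L$ if all its tags settle $L$. A valid translation is *covering* if each target has a merge that covers it.

The *width* $w(L)$ is the least number of clauses, taken from $C_I(L)$ and the tautologies over its fluents, such that every set of literals meeting all of them settles $L$. The width $w(P)$ is the maximum over targets. Finally, $I$ is in *prime implicate (PI) form* if it consists of the minimal non-tautological clauses that it entails. In that case $t^*$ is computable in polynomial time.

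**Theorem 2** (PG, Theorems 7, 15, 24 and Proposition 29). *Let $I$ be in PI form.*

1. *Valid translations $K_{T,M}(P)$ are sound, and covering ones are complete.*
2. *If $m$ covers $L$, then for each $t\in m$ some $s_t\in S_0$ satisfies $s_t\cap R(L)\subseteq t^*$.*
3. *For fixed $i$, a valid instance $K_i(P)$ of the scheme is computable in polynomial time and is covering if $w(P)\le i$.*

Part 3 is the theorem that we improve.

## 3. A Covering Translation $K^r_i$

Width asks for one set of clauses that is used in all cases. A first improvement comes from letting each case distinction depend on the earlier ones. We measure such distinctions by the rank of Ehrenfeucht and Haussler (1989).

A decision tree tests fluents, none of them twice on a branch, and each branch is read as a set of literals. A leaf has rank 0. A node whose subtrees have ranks $r$ and $r'$ has rank $\max(r,r')$ if $r\ne r'$, and rank $r+1$ otherwise.

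**Definition 3** (Rank). The rank $\rho(L)$ is the least rank of a decision tree all of whose branches settle $L$. The rank $\rho(P)$ is the maximum of $\rho(L)$ over the targets.

**Theorem 4** (Properties of $K^r_i$). *Let $I$ be in PI form. Then $\rho(P)\le w(P)$. For fixed $i$, a valid instance $K^r_i(P)$ of $K_{T,M}$, with at most $(n+1)^i$ tags per merge, is computable in polynomial time. It is sound, and if $\rho(P)\le i$ it is covering and complete.*

As an illustration, let $I$ consist of $\neg g$ and the clauses $\neg x_i\vee x_j$ for $1\le i<j\le N$. The goal is $g$, and there is one action for each rule $x_i\to g$ and each rule $\neg x_i\to g$. A consistent tag settles $g$ iff it determines every $x_i$. Testing $x_1,x_2,\ldots$ until one is true achieves this with rank 1. On the other hand, for each $i$ there are two initial states that differ only on $x_i$, so the clauses that witness the width must mention every $x_i$. These clauses are binary, and hence $w(P)\ge N/2$.

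Section 5.3 presents a domain on which no choice of tags and merges helps. To handle it we need a different scheme.

## 4. General Translation Scheme $K_{D,k}$

A state of $K_{T,M}(P)$ describes a superset of the states in which the agent may be. We keep this view, but allow other descriptions and let auxiliary actions verify each update.

**Definition 5** (Decoders and Certificates). A *decoder* $D$ is an algorithm that receives $P$, an integer $k\ge1$, a string $c$ called a *code*, and a state $u$, and accepts or rejects. The length of the codes and the space used by $D$ are bounded by a fixed polynomial in $|P|$ and $k$. Let $B(c)$ be the set of reachable states accepted with code $c$. A *certificate* for $a_1,\ldots,a_\ell$ is a sequence of codes $c_0,\ldots,c_\ell$ such that

1. $S_0\subseteq B(c_0)$;
2. for $1\le j\le\ell$ and all $u\in B(c_{j-1})$, the action $a_j$ is applicable in $u$ and $a_j(u)\in B(c_j)$;
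3. $G\subseteq u$ for all $u\in B(c_\ell)$.

**Theorem 6** (Soundness of $K_{D,k}$). *For each decoder $D$, a translation $K_{D,k}(P)$ that captures exactly the sequences having a certificate is computable in time polynomial in $|P|$ and $k$. This translation is sound.*

As far as size is concerned, nothing is lost by restricting attention to this scheme.

**Proposition 7.** *There is a decoder $U$ such that $K_{U,k}(P)$ is complete whenever $P$ has some sound and complete translation of size at most $k$.*

For example, one copy of $P$ for each state in a basis gives a sound and complete translation. A basis of polynomial size therefore suffices, even if it is not known. Proposition 7 does not tell us which other problems have small translations. We turn to this question next.

## 5. Complete Translations beyond Bounded Width

### 5.1 Conformant Dimension

Call $s\in S_0$ *critical* for $L$ if $s\cap R(L)$ is inclusion-minimal among the sets $s'\cap R(L)$ with $s'\in S_0$. Let $S_L$ be the set of these states. PG observed that only such states matter for achieving $L$. We allow their relevant parts to be exponentially many.

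**Definition 8** (Conformant Dimension). A literal $L'$ *shatters* a set $Y\subseteq S_0$ if, for every $Z\subseteq Y$, some action sequence $\pi$ is applicable in all states of $Y$ and satisfies
$$\{s\in Y\mid L'\in\pi(s)\}=Z .$$
The *conformant dimension* $\delta(P)$ is the largest size of a set $Y\subseteq S_L$ shattered by some $L'\in R(L)$, where $L$ ranges over the targets. It is 0 if there are no targets.

This is the dimension of Vapnik and Chervonenkis (1971), applied to action sequences viewed as partial classifiers of initial states.

**Proposition 9** (Bounds on Dimension).

1. *If action sequences induce at most $Q$ distinct partial maps $s\mapsto\pi(s)$ on $S_0$, then $\delta(P)\le\log_2Q$.*
2. *If for each target $L$ there are at most $q$ distinct sets $s\cap R(L)$ with $s\in S_L$, then $\delta(P)\le q$.*
3. *If $I$ is in PI form, then $\delta(P)\le(n+1)^{\rho(P)}\le(n+1)^{w(P)}$.*

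### 5.2 Polynomial Translation $K^d_k$

Fix $k\ge1$, a target $L$, and a literal $L'\in R(L)$. We want to recover the conditionals $KL'/s$, for all $s\in S_L$, from a few of them. For this we use a version of the one-inclusion predictor of Haussler, Littlestone, and Warmuth (1994).

A *pattern* on $Y\subseteq S_L$ is a map $Y\to\{0,1\}$. Two patterns on $Y$ are *neighbors* if they differ on exactly one state. A sequence $\pi$ that is applicable in all states of $Y$ *produces* the pattern whose value at $s$ is 1 iff $L'\in\pi(s)$. Let $H_Y^0$ be the set of patterns on $Y$ produced by some sequence, and let
$$H_Y^{j+1}=\{v\in H_Y^j\mid v\text{ has more than }4k\text{ neighbors in }H_Y^j\}.$$
The *level* of a pattern $v$ on $Y$ is the largest $j\le|Y|$ with $v\in H_Y^j$, or $-1$ if there is none.

A *sample* $\tau$ is a pattern on fewer than $16k$ states. Its *prediction* at $s\in S_L$ is $\tau(s)$ if this is defined. Otherwise, the prediction is 1 if the extension of $\tau$ by $s\mapsto1$ has a higher level than the extension by $s\mapsto0$, and it is 0 if not.

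**Definition 10** (Translation $K^d_k$). A code $c$ contains a list of $6n$ samples for each target $L$ and each $L'\in R(L)$. For $s\in S_L$, let $c(L,s)$ be the set of literals $L'\in R(L)$ for which more than half of the corresponding samples predict 1 at $s$. The decoder $D$ accepts a state $u$ iff the code is well formed and, for every target $L$, some $s\in S_L$ satisfies $c(L,s)\subseteq u$. We set $K^d_k(P)=K_{D,k}(P)$.

A code has $O(kn^4)$ bits. Its sampled states play the role of tags, but they change along the plan. Our main result is the following.

**Theorem 11** (Properties of $K^d_k$). *For every deterministic conformant problem $P$ and every $k\ge1$, the translation $K^d_k(P)$ is computable in time polynomial in $|P|$ and $k$, and is sound. If $\delta(P)\le k$, it is complete.*

The degree of the polynomial is an absolute constant. We do not claim that $\delta(P)$ is efficiently computable, and the construction does not need its value. Since classical plan existence is in PSPACE, conformant plan existence is in PSPACE on every deterministic class of polynomial dimension.

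Together with Theorem 4, this gives a single statement that extends the width theorem.

**Corollary 12.** *For fixed $i$, there is a polynomial-time translation that is sound for all deterministic problems and complete if $\delta(P)\le(n+1)^i$. If $I$ is in PI form and $\rho(P)\le i$, in particular if $I$ is in PI form and $w(P)\le i$, this condition holds and the translation is a covering instance of $K_{T,M}$.*

### 5.3 Dimension of Some Domains

Sortnet is one of the benchmarks that PG list as having maximal width. We encode Sortnet-$N$, for $N\ge2$, with unknown bits $x_1,\ldots,x_N$, a fluent $run$ that is initially true, and goal fluents $g_1,\ldots,g_{N-1}$ that are initially false. All actions have the precondition $run$, and their effects are
$$cmp(i,j):\ x_i,\neg x_j\to\neg x_i\wedge x_j\qquad(i<j),$$
$$stop:\ true\to\neg run,\qquad \neg x_i\to g_i,\qquad x_{i+1}\to g_i\qquad(i<N).$$
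The action $stop$ compiles the goal clauses $\neg x_i\vee x_{i+1}$ into literals. The conformant plans are the sorting networks followed by $stop$.

**Theorem 13** (Separation). *Sortnet-$N$ has dimension $O(N^2\log N)$. Every valid instance of $K_{T,M}$ for Sortnet-$N$ that has a plan contains at least $2^{\lfloor N/2\rfloor}$ tags.*

The lower bound holds for incomplete translations too. A fixed set of initial states does no better: for each unsorted bit vector there is a network that sorts all vectors but that one (Chung & Ravikumar, 1990), so every basis has at least $2^N-N-1$ states.

For a second family, call a fluent *static* if it occurs in no rule head. Following Bonet and Geffner (2012), call a set of fluents *determined* if they are known initially and their rules mention only fluents of the set.

**Proposition 14.** *Suppose that $P$ has $r$ rules and that every fluent in a rule body is static or belongs to a determined set. Then $\delta(P)\le r\log_2(r+1)$.*

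Here the width, the preconditions, and the initial situation are unrestricted.

### 5.4 Lower Bounds

Dimension characterizes the size of translations once plans are allowed to query the conditionals. Let $P$ have no preconditions. The problem $P^+$ has an empty goal and adds to $P$ a static copy $p^0$ of each fluent $p$, initially equal to $p$. It also adds a fluent $ok$, initially false, a fluent $fresh$, initially true, and the following actions, where $L$ ranges over the literals of $P$:

- $skip(L)$, with effect $L^0\to ok$;
- $read(L)$, with precondition $fresh$ and effects $L\to ok$ and $\neg fresh$;
- $check$, with precondition $ok$ and effects $\neg ok$ and $fresh$.

**Theorem 15** (Size). *Let $P$ have no preconditions, and let $d$ be the largest size of a subset of $S_0$ shattered by a literal of $P$. Every sound and complete translation of $P^+$ has at least $d$ fluents, and $\delta(P^+)=O(n(d+1))$. Hence a family of problems $P^+$ has sound and complete translations of polynomial size iff it has polynomial dimension.*

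The long runs of auxiliary actions cannot be avoided in general.

**Proposition 16** (Plan Length). *Unless NP = coNP, no polynomial-time translation is sound on the problems with $\delta(P)\le1$ and $I$ in PI form, and captures each of their conformant plans $\pi$ by a classical plan of length polynomial in $|P|+|\pi|$.*

This also explains why Theorem 11 needs no PI form. The entailment tests that PG perform at translation time are left to the auxiliary actions.

## 6. A Solvable Translation $K^s_k$

PG point out that solving $P$ requires only a sound translation that is solvable. For this purpose we can use a dimension that ignores the intermediate values of fluents and looks only at success and failure.

**Definition 17** (Success Dimension). A set $Y\subseteq S_0$ is *independent* if for every $Z\subseteq Y$ some action sequence solves $P/s$ for all $s\in Z$ and for no $s\in Y\setminus Z$. The *success dimension* $\sigma(P)$ is the least $k$ such that some basis contains no independent set of size $k+1$.

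The success dimension is at most the size of the smallest basis, which is polynomial for bounded width and PI form (PG, Theorem 31). The basis in the definition, however, may be exponentially large and need not be known.

**Theorem 18** (Properties of $K^s_k$). *For every deterministic conformant problem $P$ and every $k\ge1$, a sound translation $K^s_k(P)$ is computable in time polynomial in $|P|$ and $k$. If $P$ is solvable and $\sigma(P)\le k$, it captures a shortest conformant plan for $P$.*

This translation is not claimed to be complete, and it too may use exponentially many auxiliary actions.

## 7. Related Work

The closest work is that of PG, from which we take relevance, covering merges, bases, and the monotonicity argument for critical states. Albore et al. (2011) base translations on samples of initial states. Grastien and Scala (2018) generate such samples from counterexamples and bound their number through tags and width. A fixed sample of this kind yields a sound translation only if it is a basis, and Sortnet has no small basis.

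Bonet and Geffner (2012, 2013) track beliefs in time and space exponential in the number of relevant variables that are not determined. On deterministic conformant problems, Proposition 9(2) bounds our dimension by the number of valuations of those variables. Their results also cover sensing and non-deterministic actions, which we do not treat. Nebel (2000) studies compilations that limit the growth of plans, a requirement that Proposition 16 rules out here unless NP = coNP.

The tools behind Theorem 11 come from learning theory. Sample compression is due to Littlestone and Warmuth (1986), and obtaining it by boosting to Freund (1995). Alon, Hanneke, Holzman, and Moran (2021) combine boosting with the one-inclusion predictor for partial classifiers. Daskalakis and Golowich (2024) implement that predictor using only queries on whether a pattern is realizable. Lemmas A.3 and A.4 are versions of these known arguments. Our contribution is their use for compiling conformant problems. Realizability on a small sample is a classical reachability question, so the compressed conditionals can be decoded, and their updates verified, within a classical problem of polynomial size.

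The search in Theorem 4 adapts the algorithm of Ehrenfeucht and Haussler (1989), and Theorem 15 uses the fooling set method for automata (Birget, 1992). Theorem 18 uses the polynomial proof of the Sauer–Shelah bound (Smolensky, 1997) and linear algebra for weighted automata, whose parallel complexity is studied by Tzeng (1996) and Kiefer et al. (2013). Preserving spans of matrix products while doubling their length is an idea used in identity testing (Forbes & Shpilka, 2013).

## 8. Summary

We have shown that deterministic conformant problems of polynomial dimension have sound and complete translations computable in polynomial time, with auxiliary actions that may occur exponentially often. The class contains the problems of bounded width in PI form, and also Sortnet, for which tags and bases must be exponentially many. Within the scheme of tags and merges, width can be replaced by the smaller rank. When one shortest plan is enough, polynomial success dimension suffices as well.

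## Appendix A. Proofs

We use without further mention that non-deterministic polynomial space equals deterministic polynomial space (Savitch, 1970).

**Proof of Theorem 4.** Let $\mathcal C$ be a set of $w(L)$ clauses that witnesses the width of $L$. Build a tree that examines the literals of the first clause until one is true and then moves on to the next clause. It reuses the values already on the branch, and it stops if all literals of a clause are false. Since $I$ entails $\mathcal C$, each branch is inconsistent with $I$ or meets all clauses of $\mathcal C$. In both cases it settles $L$. The tests for the first clause form a path whose attached subtrees, by induction, have rank at most $|\mathcal C|-1$. Hence $\rho(L)\le w(L)$.

The procedure $Find(t,i)$ seeks a tree of rank at most $i$, over the fluents not in $t$, whose branches together with $t$ settle $L$.

1. If $t$ settles $L$, return a leaf. Otherwise, if $i=0$, fail.
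2. Call $Find(t\cup\{l\},i-1)$ for each literal $l$ over a fluent not in $t$. If all these calls fail, fail.
3. For the first successful $l$, call $Find(t\cup\{\neg l\},i)$. If this succeeds, join the two trees under a test of $l$. Otherwise fail.

A returned tree has the required properties. Conversely, suppose that such a tree exists and that $t$ does not settle $L$. One subtree of its root has rank at most $i-1$, so by induction on the number of unassigned fluents, step 2 finds some $l$. Restricting the tree to $\neg l$ does not increase its rank, and settling passes to supersets. Thus step 3 succeeds too.

With $f$ unassigned fluents, the number of calls satisfies
$$N(f,i)\le1+2fN(f-1,i-1)+N(f-1,i),\qquad N(0,i)=N(f,0)=1,$$
which gives $N(f,i)\le(f+1)^{2i}$. Each call does polynomial work because $I$ is in PI form. Similarly, the maximum number of leaves satisfies $N'(f,i)\le N'(f-1,i)+N'(f-1,i-1)$, which gives $N'(f,i)\le(f+1)^i$.

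For each target $L$ on which $Find(\emptyset,i)$ succeeds, let $K^r_i(P)$ have the merge formed by the branches consistent with $I$. Its tags are those in these merges and the empty tag. Every initial state follows some branch, so each merge is valid and covers its target. Theorem 2(1) gives the result. ∎

**Lemma A.1.** *Fix a non-deterministic Turing machine that, on input $P$ and $k$, uses space polynomial in $|P|$ and $k$ and emits a sequence of actions of $P$. A translation that captures exactly the sequences emitted by accepting runs is computable in time polynomial in $|P|$ and $k$.*

*Proof.* We use the encoding of Bylander (1994). Assume that the machine has one tape and accepts with its head on the first cell. To emit $a$, it writes the number of $a$ in a reserved block, returns to the first cell, and enters a control state $emit$ that has no transitions. It then continues from a control state $resume$.

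Take a fluent for each pair of a cell and a symbol, and one for each pair of a head position and a control state. For each cell and transition, take an auxiliary action that performs the transition at that cell. The action named $a$ requires the control state $emit$ and the number of $a$ in the reserved block, and it changes the control state to $resume$. The initial state is the initial configuration, and the goal is the accepting control state. Plans and accepting runs then correspond step by step. ∎

**Proof of Theorem 6.** Reachability of a state, and hence membership in $B(c)$, is decidable in polynomial space. Each condition of Definition 5 can therefore be tested in polynomial space by enumerating states.

Consider the machine that guesses a code and tests condition 1. It then repeatedly makes one of two choices. Either it tests condition 3 and accepts, or it guesses an action and a new code, tests condition 2, emits the action, and discards the old code. It rejects when a test fails. Its accepting runs emit exactly the sequences with a certificate, and Lemma A.1 yields $K_{D,k}(P)$.

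For soundness, conditions 1 and 2 imply by induction that $a_1,\ldots,a_j$ is applicable in every $s\in S_0$ and leads into $B(c_j)$. Condition 3 then gives the goal. ∎

**Proof of Proposition 7.** A code is a pair $(K,q)$, where $K$ is a translation of size at most $k$ and $q$ is a state of $K$. The decoder accepts $u$ iff every sequence that $K$ captures when started in $q$ solves $P/u$. A counterexample can be guessed step by step while storing one state of $K$, one state of $P$, and a failure flag. So this test needs only polynomial space.

Let $K$ be sound and complete, and let $a_1,\ldots,a_\ell$ be a conformant plan. Take a plan for $K$ that yields it, with initial state $q_0$ and with state $q_j$ just after $a_j$. We show that the codes $c_j=(K,q_j)$ form a certificate.

Condition 1 is the soundness of $K$. For condition 2, let $u\in B(c_{j-1})$. The sequence $a_j,\ldots,a_\ell$ is captured from $q_{j-1}$, so $a_j$ is applicable in $u$. If $\pi$ is captured from $q_j$, then $a_j,\pi$ is captured from $q_{j-1}$, so $\pi$ solves $P/a_j(u)$. Hence $a_j(u)\in B(c_j)$. Condition 3 holds because the empty sequence is captured from $q_\ell$. ∎

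The next lemma is a form of PG's Proposition 26.

**Lemma A.2.** *If $\pi$ is applicable in $s$ and $u$, and $s\cap R(L)\subseteq u$, then $\pi(s)\cap R(L)\subseteq\pi(u)$.*

*Proof.* It suffices to treat a single action $a$. Let $L'\in a(s)\cap R(L)$. In case (A), the body of the rule lies in $s\cap R(L)$ and hence in $u$. In case (B), $L'$ and the literals $\neg l$ that block the rules for $\neg L'$ lie in $s\cap R(L)$ and hence in $u$. In both cases $L'\in a(u)$. ∎

**Proof of Proposition 9.** For part 1, shattering $Y$ requires $2^{|Y|}$ different maps.

For part 2, suppose that $s\cap R(L)=s'\cap R(L)$. By Lemma A.2, used in both directions, $s$ and $s'$ agree on each $L'\in R(L)$ after every sequence applicable in both. Hence the states in a set shattered by $L'$ have distinct relevant parts.

For part 3, let $m$ cover $L$ and let $s\in S_L$. Since $m$ is valid, $s$ satisfies some $t\in m$, and so $t^*\subseteq s$. Theorem 2(2) gives $s_t\cap R(L)\subseteq s\cap R(L)$, and equality holds because $s$ is critical. There are thus at most $|m|$ sets $s\cap R(L)$ with $s\in S_L$. Theorem 4 supplies a covering merge with $|m|\le(n+1)^{\rho(P)}$, and part 2 applies. ∎

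In the next two lemmas we assume $\delta(P)\le k$. We fix a target $L$, a literal $L'\in R(L)$, and a sequence that is applicable in all states of $S_L$. Let $h$ be the pattern on $S_L$ that this sequence produces. A sample *errs* at $s$ if its prediction differs from $h(s)$.

**Lemma A.3.** *For every probability distribution $\nu$ on $S_L$, some sample errs with $\nu$-probability at most $1/4$.*

*Proof.* We use the density lemma of Haussler et al. (1994): if a set $H$ of patterns does not realize all patterns on any $k+1$ points, then at most $k|H|$ unordered pairs of its members are neighbors.

Let $Y\subseteq S_L$. Since $\delta(P)\le k$, the density lemma applies to every subset of $H^0_Y$. The members of a non-empty $H_Y^j$ thus have on average at most $2k$ neighbors in it, and so $|H_Y^{j+1}|\le|H_Y^j|/2$. It follows that $H_Y^{|Y|+1}$ is empty. Therefore a pattern of level $j\ge0$ is not in $H_Y^{j+1}$, and it has at most $4k$ neighbors of level at least $j$.

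Now let $|Y|\le16k$. The restriction $h|_Y$ has non-negative level. If the sample $h|_{Y\setminus\{s\}}$ errs at $s\in Y$, then flipping $h|_Y$ at $s$ gives a neighbor of at least the same level. Hence this happens for at most $4k$ states $s\in Y$.

Draw $s_1,\ldots,s_{16k}$ independently from $\nu$. Call an index $j$ bad if the restriction of $h$ to the other draws errs at $s_j$. An index whose state is repeated is never bad, so at most $4k$ indices are bad. By symmetry, the last index is bad with probability at most $1/4$. Some fixed outcome of the first $16k-1$ draws therefore gives the required sample. ∎

**Lemma A.4.** *There are $6n$ samples such that, at every $s\in S_L$, fewer than half of them err.*

*Proof.* Give each state of $S_L$ weight 1. In each of $6n$ rounds, apply Lemma A.3 to the normalized weights, and multiply by 4 the weights of the states at which the chosen sample errs. Each round multiplies the total weight by at most $1+3/4$. The final total is thus at most $2^n(7/4)^{6n}<64^n$. A state with at least $3n$ errors would by itself have weight at least $4^{3n}=64^n$. ∎

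**Proof of Theorem 11.** We first check that $D$ is a decoder, whatever the dimension of $P$. Membership in $S_L$ is tested by enumerating states. Membership in $H_Y^0$, for $|Y|\le16k$, is tested by guessing a sequence one action at a time while storing the $|Y|$ current states. Membership in $H_Y^{j+1}$ is tested by at most $|Y|+1$ successive calls to the test for $H_Y^j$. This recursion has depth at most $16k$, and each level stores one pattern and some counters. Levels, predictions, and the acceptance condition are therefore computable in space polynomial in $|P|$ and $k$. Theorem 6 now gives soundness and the time bound.

Assume $\delta(P)\le k$. Let $a_1,\ldots,a_\ell$ be a conformant plan, and let $\pi_j$ be its prefix of length $j$. Each $\pi_j$ is applicable in all initial states. Applying Lemma A.4 to every pair $(L,L')$ yields a code $c_j$ with
$$c_j(L,s)=\pi_j(s)\cap R(L)\qquad\text{for all targets }L\text{ and all }s\in S_L .$$
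Thus a reachable state $u$ lies in $B(c_j)$ iff
$$\text{for each target }L\text{ there is }s\in S_L\text{ with }\pi_j(s)\cap R(L)\subseteq u.\tag{$*$}$$
We verify that these codes form a certificate.

*Condition 1.* For $u\in S_0$, the set $u\cap R(L)$ includes a minimal set of this form. So $(*)$ holds with $j=0$.

*Condition 2.* Let $u\in B(c_{j-1})$ and $L\in Pre(a_j)$. The plan is conformant, so $L\in\pi_{j-1}(s)\cap R(L)$ for every $s\in S_L$. By $(*)$ we get $L\in u$. Since $u$ is reachable, $a_j$ is applicable in $u$ and $a_j(u)$ is reachable. For each target, Lemma A.2 shows that the state $s$ witnessing $(*)$ for $u$ at time $j-1$ also witnesses it for $a_j(u)$ at time $j$.

*Condition 3.* Each $L\in G$ lies in $\pi_\ell(s)\cap R(L)$ for every $s\in S_L$. By $(*)$ it lies in every $u\in B(c_\ell)$.

By Theorem 6, the plan is captured. ∎

**Proof of Corollary 12.** A set of clauses is in PI form iff it has no tautologies, none of its clauses subsumes another, and it subsumes all its non-tautological resolvents (see Marquis, 2000). This is a polynomial test. If it succeeds, and $Find(\emptyset,i)$ succeeds for all targets, output $K^r_i(P)$. Otherwise output $K^d_k(P)$ with $k=(n+1)^i$. The claims follow from Theorems 4 and 11 and Proposition 9(3). ∎

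**Proof of Theorem 13.** The first claim rests on a classical bound for irredundant networks (see Knuth, 1998, Section 5.3.4), which we reprove. For a sequence of comparators, let $E$ be the set of pairs $(i,j)$ with $i\ne j$ such that $x_i\le x_j$ on all outputs. Sorted inputs are left unchanged, so $(i,j)\in E$ implies $i<j$.

If $(i,j)\in E$, appending $cmp(i,j)$ changes nothing. Otherwise it adds $(i,j)$ to $E$. For any third index $h$, the number of pairs among $(h,i)$ and $(h,j)$ that are in $E$ does not decrease. Indeed, a bit below one of the two old bits is below their maximum, and a bit below both is also below their minimum. The same holds dually for $(i,h)$ and $(j,h)$, and the other pairs are unaffected.

Every sequence of comparators is therefore equivalent to one of length at most $b=\binom N2$. Counting a possible final $stop$ and the inapplicable sequences, there are at most $2(b+1)^b+1$ partial maps. Proposition 9(1) gives $\delta=O(N^2\log N)$.

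For the second claim, take a plan for a valid $K_{T,M}$. By soundness, its non-merge actions are a sorting network followed by $stop$. Along the plan, $KL/t$ implies that $L$ holds from every initial state satisfying $t$. This invariant, that of PG's Lemma A.4, is true initially, is preserved by support and cancellation rules because of (A) and (B), and is preserved by valid merges.

Let $i=\lfloor N/2\rfloor$. No fluent $Kg_i/t$ is initially true. If a support rule makes it true, then $K\neg x_i/t$ or $Kx_{i+1}/t$ holds after the sorting network. So either all inputs satisfying $t$ have at least $i$ zeros, or all have at least $N-i$ ones. As $t$ is a consistent conjunction of literals, it must fix at least $i$ input bits. In particular, it is not empty.

The goal $Kg_i$ is thus first achieved by a merge. Each tag $t$ of this merge obtained $Kg_i/t$ from a support rule, so it is satisfied by at most $2^{N-i}$ of the $2^N$ inputs. Validity requires at least $2^i$ tags. ∎

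**Proof of Proposition 14.** Let $\pi$ be applicable in all states of $Y\subseteq S_0$, and let $p$ be a fluent. The determined fluents evolve in the same way from all these states. List the rules for $p$ and $\neg p$ along $\pi$, latest first. Keep those whose determined conditions hold at their time, and then keep only the first occurrence of each rule.

The final value of $p$ from $s$ is given by the first listed rule whose static conditions hold in $s$, or by $s$ if there is no such rule. So the list determines the pattern of $p$ on $Y$. There are at most $(r+1)^r$ lists, and hence a shattered set $Y$ has $2^{|Y|}\le(r+1)^r$. ∎

**Proof of Theorem 15.** Identify the initial states of $P^+$ with those of $P$. Let $L$ shatter a set $Y$ of size $d$ through sequences $\pi_Z$, for $Z\subseteq Y$. These sequences are applicable in all initial states, since $P$ has no preconditions.

Let $test(s)$ consist of $skip(\neg l)$ for all $l\in s$, followed by $read(L)$ and $check$. It is applicable iff the initial state differed from $s$ or $L$ holds now, and it restores $\neg ok$ and $fresh$. Let $test(Z)$ be the concatenation of these tests for all $s\in Z$. Then $\pi_Z,test(Z')$ is a conformant plan for $P^+$ iff $Z'\subseteq Z$.

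In a sound and complete translation, choose for each $Z$ a plan that yields $\pi_Z,test(Z)$. Let $q_Z$ be the state at a point that separates the two parts. If $q_Z=q_{Z'}$, exchanging the second parts gives two more plans, and soundness gives $Z'\subseteq Z$ and $Z\subseteq Z'$. So there are $2^d$ distinct states and at least $d$ fluents.

We now bound $\delta(P^+)$. The new actions do not alter $F$, so literals over $F$ shatter at most $d$ states. Literals over the copies or over $fresh$ shatter at most one. The value of $ok$ is a disjunction of copied literals and at most one literal read since the last $check$. By the lemma of Sauer (1972), a family that shatters no $d+1$ points has at most $(y+1)^d$ patterns on $y$ points. If $ok$ or $\neg ok$ shatters $y$ states, it follows that
$$2^y\le4^n\bigl(1+2n(y+1)^d\bigr).$$
Since $y\le2^n$, this gives $y\le2n+\log_2(2n+1)+(n+1)d$. The last claim follows from the two bounds and Theorem 11. ∎

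**Proof of Proposition 16.** For a DNF formula $\varphi$, take a new fluent $g$, the initial situation $I=\{\neg g\}$, the goal $g$, and one action $a$ with a rule $C\to g$ for each term $C$ of $\varphi$. All non-empty sequences induce the same map, so $\delta(P)\le1$ by Proposition 9(1). The sequence $a$ is a conformant plan iff $\varphi$ is valid. A translation as in the statement would give every valid DNF formula, and no other, a witness of polynomial length that can be checked in polynomial time. DNF validity is coNP-complete, so NP = coNP. ∎

For the last theorem, let $V$ be the set of states together with a failure element $\bot$. An action maps $\bot$, and every state in which it is inapplicable, to $\bot$. Let $A_\pi$ be the 0/1 matrix indexed by $V^k\times V^k$ whose entry $(\mathbf u,\mathbf v)$ is 1 iff $\pi$ maps $\mathbf u$ to $\mathbf v$ componentwise. Then $A_{\pi\pi'}=A_\pi A_{\pi'}$. These matrices lie in a vector space over $\mathbb Q$ of dimension at most $2^J$, where $J=2k(n+1)$.

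**Lemma A.5.** *If $\sigma(P)\le k$, there is a linear functional $\lambda$ such that $\lambda(A_\pi)$ is 1 for conformant plans $\pi$ and 0 for all other sequences.*

*Proof.* Let $S'$ be a basis with no independent set of size $k+1$. Let $x_s(\pi)$ be 1 if $\pi$ solves $P/s$, and 0 otherwise. The indicator of conformant plans is $\prod_{s\in S'}x_s$.

Every $Y\subseteq S'$ of size $k+1$ has a subset $Z$ such that
$$\prod_{s\in Z}x_s\prod_{s\in Y\setminus Z}(1-x_s)=0$$
on all sequences. Expanding this identity expresses $\prod_{s\in Y}x_s$ as a combination of products over proper subsets of $Y$. By repeated substitution, the indicator becomes a combination of products of at most $k$ variables.

Each such product is linear in $A_\pi$. For a non-empty product, pad its states to a $k$-tuple by repetition, and sum that row of $A_\pi$ over the tuples of goal states. The empty product is the sum of any full row. ∎

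**Proof of Theorem 18.** We define lists $W_0,\ldots,W_J$ of sequences. The list $W_0$ contains the empty sequence and the single actions. To obtain $W_{j+1}$, order the concatenations of two members of $W_j$ by length, breaking ties by their pairs of indices. Keep those whose matrix is not in the span of the matrices of the earlier ones. Thus $|W_{j+1}|\le2^J$.

We claim that if $|\pi|\le2^j$, then $A_\pi$ is in the span of the matrices $A_w$ with $w\in W_j$ and $|w|\le|\pi|$. This is clear for $j=0$. For $j+1$, split $\pi$ into two parts of length at most $2^j$, apply the claim to each, and multiply. This writes $A_\pi$ as a combination of matrices of concatenations no longer than $\pi$. Each of these is a combination of the matrices of kept concatenations that come no later, and these are no longer. The claim follows.

Suppose that $P$ is solvable and $\sigma(P)\le k$, and take $\lambda$ from Lemma A.5. Let $E_\ell$ be the span of the matrices $A_\pi$ with $|\pi|\le\ell$. Since $E_{\ell+1}=E_\ell+\sum_aE_\ell A_a$, these spaces grow strictly until they become constant. Hence $E_{2^J}$ contains every $A_\pi$. The functional $\lambda$ does not vanish on it, so a shortest conformant plan $\pi$ has length at most $2^J$. By the claim, some $w\in W_J$ has $|w|\le|\pi|$ and $\lambda(A_w)\ne0$. This $w$ is a shortest conformant plan.

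We next show that the lists can be accessed in polynomial space, for every $P$. A routine for level $j$ returns $|W_j|$ and, given the index of a member, its length, any entry of its matrix, and, if $j\ge1$, the indices of its two factors. All these numbers have polynomially many bits. Level 0 is immediate. Level $j+1$ is obtained from level $j$ as follows.

- The length of a concatenation is the sum of two lengths. An entry of its matrix is computed by a loop over $V^k$.
- A concatenation is kept iff including its matrix, flattened into a row, increases the rank of the rows of the earlier concatenations. The rank over $\mathbb Q$ of a 0/1 matrix is computable in uniform NC (Mulmuley, 1987), and hence in space polylogarithmic in the size of the matrix (Borodin, 1977). Our matrices have size exponential in a polynomial of $|P|$ and $k$, and their entries are recomputed on demand.
- The size of $W_{j+1}$, and the member with a given index, are found by counting the kept concatenations.

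Each level adds a fixed polynomial amount of space, and there are $J$ levels. The actions of a member of $W_J$ are generated in order by a depth-first traversal of its factors, again in polynomial space.

Finally, consider the machine that guesses the index of a member $w$ of $W_J$ and simulates $w$ from every $s\in S_0$ in turn. If $w$ solves all the problems $P/s$, the machine emits $w$ and accepts. Let $K^s_k(P)$ be the translation given by Lemma A.1. It captures exactly the conformant plans in $W_J$. It is therefore sound, and under the stated hypotheses it captures a shortest conformant plan. ∎
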